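\documentclass[12pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}

\title{On the structure of Multidimensional Chebyshev spaces and a related Sturm comparison theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solution spaces of elliptic equations have been proposed by Kounchev as the multidimensional substitute for Chebyshev systems, because they interpolate Dirichlet data on subdomains. We prove that this choice is forced. Suppose that in the local closure of a linear space of smooth functions the Dirichlet problem with $M$ boundary conditions is uniquely solvable on every subdomain. Then, outside a closed nowhere dense set, this closure is the solution space of an elliptic equation of order $2M$. To determine which equations occur, we prove a Sturm comparison theorem and a criterion of Rolle type for real elliptic operators in $\R^n$ which need not be self-adjoint. Both hold if $n\geq 2M-2$, and both fail in every lower dimension.
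\end{abstract}

\section{Introduction}

An Extended Chebyshev system on an interval has three descriptions: by an interpolation property, as the solution space of a disconjugate differential equation, and by a theorem of Rolle type for the corresponding operator. Their equivalence goes back to P\'olya \cite{polya}, cf. \cite{karlin}. In several variables interpolation at points is ruled out by the theorem of Mairhuber \cite{mairhuber}. It does not help to count closed nodal curves instead of zeros, since a biharmonic polynomial may have any number of nested nodal loops \cite{gkl}.

In \cite{k2008}, \cite{k2011} Kounchev proposed to retain a single interpolation problem, the one with $M$ Hermite conditions at each end of a subinterval, and to read it as a Dirichlet problem. This led him to a hierarchy of infinite-dimensional spaces in which the piecewise solutions of an elliptic equation of order $2M$ have \emph{Harmonic Dimension} $M$. For this hierarchy he obtained an analog of Kolmogorov's theorem on widths.

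The elliptic equation enters that theory as an Ansatz. In section 6 of \cite{k2008} Kounchev asks for a form of the interpolation property which is equivalent to it. In the open problems of \cite{k2011} he asks whether a Chebyshev space contains Chebyshev spaces of lower orders (problem 2), whether full generality calls for pseudo-differential operators (problem 3), which operators are admissible (problem 6), and whether there are theorems of Sturm type (problem 7).

In the present paper we start from the interpolation property alone. We call a linear space $X\subset C^\infty(D)$, $D\subset\R^n$, a \emph{Chebyshev space of order} $M$ if on every subdomain the Dirichlet data of each function in $H^M(\R^n)$ are taken by exactly one local limit of elements of $X$; see Definition \ref{Dcheb}. No equation, maximum principle, variational structure or estimate is assumed. The \textbf{main results} are the following.

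\begin{enumerate}
\item For $n\geq2$, outside a closed nowhere dense set, the local limits of a Chebyshev space of order $M$ are precisely the solutions of an elliptic \emph{differential} equation $Pu=0$ of order $2M$ (Theorem \ref{Tstructure}). For Chebyshev spaces in this sense, the questions of problems 2 and 3 thus have negative answers.

\item Let $P$ be any real elliptic operator of order $2M$, let $n\geq2M-2$ and $V>0$. If $Pu+Vu=0$ has a non-trivial solution with zero Dirichlet data in a domain $G$, then $Pu=0$ has one in a smooth subdomain of $G$ (Theorem \ref{Tsturm}).

\item For $n\geq 2M-2$ the Dirichlet problem for $P-\lambda$ is uniquely solvable on all subdomains when $\lambda<\Lambda$, and is not when $\lambda>\Lambda$. Here $\Lambda=\inf_u\sup_x Pu(x)/u(x)$, where $u$ has zero Dirichlet data and may change sign (Theorem \ref{Trolle}). In these dimensions this identifies the admissible operators, apart from the borderline case $\Lambda=0$.

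\item The last two results are false whenever $n<2M-2$ (Theorem \ref{Tsharp}). Thus for equations of order four this comparison theorem holds in every dimension $n\geq2$, and fails on the line.
\end{enumerate}

The closest predecessor of the first result is the theorem of Bony \cite{bony}. He showed that an axiomatic potential theory with sufficiently many smooth harmonic functions is given by a second order equation on a dense open set. We follow him in looking at the jets of the space. His argument rests on the maximum principle, which is not available for $M\geq2$. In the theory of Gaussian Markov fields operators of higher order are derived from a local positive quadratic form \cite{pitt}; here no form is given.

Comparison theorems of Sturm type are classical for elliptic equations of second order \cite{hartman}, \cite{protter}, \cite{kreith}. For self-adjoint operators of any order they follow from the variational principle, cf. \cite{smale}. The results on higher order equations that we know of, such as \cite{allegretto}, \cite{headley}, proceed by estimating quadratic forms. A quadratic form sees only the symmetric part of the operator, about which our hypotheses say nothing.

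\subsection{The main idea - Dirichlet problems as principal minors}

The following analogy guides the proofs of the second and third results, although it is not used in them. By a theorem of Fiedler-Pt\'ak \cite{fiedler} and Gale-Nikaido \cite{gale}, all principal minors of a real matrix $A$ are positive if and only if every vector $u\neq0$ has a coordinate with $u_i(Au)_i>0$. A related max-min formula is due to Rump \cite{rump}. The reason is that, for a diagonal matrix $V\geq0$, the determinant of $A+V$ is a non-negative combination of the principal minors of $A$.

We regard the Dirichlet problems on subdomains as the principal submatrices of $P$. In place of the determinant we use its sign, the Leray-Schauder index. In place of the expansion in minors we exchange the potential $V$ for many small holes. For this a small hole has to constrain the value of $u$ but not its gradient, and that happens exactly when $n\geq2M-2$.

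\subsection{Plan of the paper}

Section \ref{Sreminder} collects the standard facts which we use. In section \ref{Sstructure} we prove the structure theorem and derive its consequences for the hierarchy. In section \ref{Sindex} we study the index of a Dirichlet problem, and in section \ref{Ssturm} we deduce the theorems of Sturm and Rolle type. Section \ref{Ssharp} contains the counterexample in low dimensions. A homogenization argument is postponed to the Appendix, section \ref{Sappendix}.

\section{A reminder on Elliptic BVP and on the index\label{Sreminder}}

All functions and coefficients are real, $M\geq1$ is an integer, and $D$ is a domain in $\R^n$. A \emph{subdomain} of an open set is a domain with compact closure in it. An open set is \emph{smooth} if its boundary is of class $C^\infty$. The space $H_0^M(G)$ is the closure of $C_c^\infty(G)$ in $H^M$, and its elements are extended by zero. By $(\cdot,\cdot)$ and $\|\cdot\|$ we denote the scalar product and the norm of $L_2$.

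An \textbf{elliptic operator} of order $2M$ in $D$ is an operator
\[
Pu=\sum_{|\alpha|,|\beta|\leq M}(-1)^{|\beta|}\partial^\beta(a_{\alpha\beta}\partial^\alpha u),\qquad a_{\alpha\beta}\in C^\infty(D),
\]
such that $\sum_{|\alpha|=|\beta|=M}a_{\alpha\beta}(x)\xi^{\alpha+\beta}>0$ for real $\xi\neq0$. We may assume that $a_{\alpha\beta}=a_{\beta\alpha}$ for $|\alpha|=|\beta|=M$. The bilinear form of $P$ is $a(u,v)=\sum\int a_{\alpha\beta}\partial^\alpha u\,\partial^\beta v\,dx$. By G\aa rding's inequality, for every open $G_0\Subset D$ there are $\kappa,c>0$ with
\begin{equation}
a(u,u)+\kappa\|u\|^2\geq c\|u\|_{H^M}^2\qquad\text{for }u\in H_0^M(G_0).\label{garding}
\end{equation}
Hence the Fredholm alternative holds for the Dirichlet problem in any open $G\subset G_0$. The form $a$ itself is coercive on $H_0^M(G)$ if the measure $|G|$ is small, because $\|u\|\leq C|G|^{1/n}\|\nabla u\|$. Solutions of $Pu=0$ are smooth, and those in $H_0^M(G)$ are smooth up to the boundary if $G$ is smooth. For these facts see \cite{agmon}.

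\begin{definition}
The operator $P$ is \textbf{disconjugate} in an open set if, for every subdomain $G$ of this set, the equation $Pu=0$ has no non-zero solution in $H_0^M(G)$.
\end{definition}

For $n=1$ this property is usually called $(M,M)$-disconjugacy.

We will use the theorem of Lax and Malgrange \cite{lax}, \cite{malgrange} in the following form. Let the formal adjoint $P^\ast$ have the \emph{unique continuation property}, i.e. a solution in a connected open set which vanishes near a point vanishes identically. (This holds if the coefficients are analytic.) Then every solution of $Pu=0$ near a closed ball in $D$ is, on this ball, a uniform limit of solutions in $D$.

Finally, let $S$ be a compact operator in a real Hilbert space. We put $\sgn(I-S)=0$ if $I-S$ is not invertible. Otherwise we put $\sgn(I-S)=(-1)^k$, where $k$ is the sum of the algebraic multiplicities of the eigenvalues of $S$ in $(1,\infty)$. This is the \textbf{Leray-Schauder index}. It is multiplicative, it is locally constant in the operator norm on the invertible operators, and for $S$ of finite rank it is the sign of $\det(I-S)$; cf. \cite{deimling}, section 8.

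\section{The structure of Multidimensional Chebyshev spaces\label{Sstructure}}

In this section $n\geq2$. Let $X$ be a linear subspace of $C^\infty(D)$. For a subdomain $G$ we denote by $X(G)$ the space of all $u\in H^M(G)$ such that each point of $G$ has a neighborhood in which $u$ is an $L_2$-limit of elements of $X$.

\begin{definition}
\label{Dcheb}The space $X$ is a \textbf{Chebyshev space of order} $M$ if for every subdomain $G$ of $D$ and every $f\in H^M(\R^n)$ there is exactly one $u\in X(G)$ with $u-f\in H_0^M(G)$. We write $u=K_Gf$.
\end{definition}

In \cite{k2008} the data are only approximated by elements of $X$, and uniqueness is required only in $X$. Definition \ref{Dcheb} asks for existence and uniqueness in one and the same space, as in dimension one.

The linear map $K_G:H^M(\R^n)\to H^M(G)$ is automatically \emph{bounded}. Indeed, for a ball $B\subset G$ let $C_B$ be the closed subspace of those $u\in H^M(G)$ which are $L_2(B)$-limits of elements of $X$. If the compact sets $F_j$ exhaust $G$, then
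\[
X(G)=\bigcap_j\ \bigcup_{k\geq k_j}\ \bigcap_{x\in F_j}C_{B(x,1/k)}
\]
for large $k_j$. So the graph of $K_G$ is a Borel set. A linear map between separable Banach spaces with a Borel graph is continuous (\cite{kechris}, Theorems 14.12 and 9.10).

\begin{theorem}
\label{Tstructure}Let $X$ be a Chebyshev space of order $M$ in $D$. Then there exist a relatively closed, nowhere dense set $Z\subset D$ and an elliptic operator $P$ of order $2M$ in $D\setminus Z$ with the following properties.

1. For every subdomain $G$ of $D\setminus Z$,
\begin{equation}
X(G)=\{u\in H^M(G):Pu=0\ \text{in }G\}.\label{XG}
\end{equation}
In particular, $P$ is disconjugate in $D\setminus Z$.

2. Every linear differential operator with smooth coefficients which annihilates $X$ on an open subset of $D\setminus Z$ has there the form $RP$, with a differential operator $R$.

Conversely, let $P$ be elliptic of order $2M$ and disconjugate in $D$, and let $P^\ast$ have the unique continuation property. Then $\{u\in C^\infty(D):Pu=0\}$ is a Chebyshev space of order $M$.
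\end{theorem}

We introduce the space of jets
\[
J_x:=\{(\partial^\alpha u(x))_{|\alpha|\leq2M}:u\in X\}
\]
and call it \emph{full} if it contains all vectors $(c_\alpha)_{|\alpha|\leq2M}$. The proof rests on two lemmas about a Chebyshev space $X$ of order $M$. The first one produces an equation, and the second one shows that there cannot be too many equations.

\begin{lemma}
\label{Ljets}The space $J_x$ is not full at any point $x\in D$.
\end{lemma}

\begin{proof}
\textbf{(1)} Suppose that $J_y$ is full. We show that the norm of $K_{B(y,r)}$ tends to infinity as $r\to0$. For $|\alpha|\leq2M$ choose $u_\alpha\in X$ with the same jet at $y$ as $(x-y)^\alpha$. Write
\[
\psi_r(x):=(r^2-|x-y|^2)^M=\sum c_\alpha(r)(x-y)^\alpha,\qquad h_r:=\sum c_\alpha(r)u_\alpha\in X.
\]
The coefficients $c_\alpha(r)$ are bounded, so on $B(y,2r)$ we have $|\partial^\gamma(h_r-\psi_r)|\leq Cr^{2M+1-|\gamma|}$ for $|\gamma|\leq M$. Multiplying by a cut-off function at scale $r$ we obtain $f$ with $f=h_r-\psi_r$ on $B=B(y,r)$ and $\|f\|_{H^M(\R^n)}\leq Cr^{M+1+n/2}$. Since $\psi_r|_B\in H_0^M(B)$, we have $K_Bf=h_r$. For small $r$,
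\[
\|h_r\|_{H^M(B)}\geq\|\psi_r\|_{H^M(B)}-\|f\|_{H^M}\geq cr^{M+n/2}.
\]
Thus the norm of $K_B$ is at least $c'/r$.

\textbf{(2)} The set where $J_x$ is full is open. If it is not empty, it contains a segment, and we take on this segment the points $x_k=x_\ast+2^{-k}e$, $k\geq1$, with a fixed vector $e\neq0$. By (1) there are balls $B_k=B(x_k,r_k)$ with disjoint closures and with $\bigcup B_k\Subset D$, functions $f_k$ of norm $1$ in $H^M(\R^n)$, and functionals $\ell_k$ of norm $1$ on $H^M(B_k)$, such that
\begin{equation}
\ell_k(K_{B_k}f_k)>k.\label{large}
\end{equation}

Let $E_k(\varepsilon)$ be the set of all $w$ in the unit ball of $H^M(\R^n)$ whose traces $\partial^\gamma w|_{\partial B_k}$, $|\gamma|<M$, vanish at distance greater than $\varepsilon$ from the line through the centers. We claim that for some $\varepsilon_k\in(0,r_k)$,
\begin{equation}
|\ell_k(K_{B_k}w)|\leq1\qquad\text{for all }w\in E_k(\varepsilon_k).\label{small}
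\end{equation}
Otherwise there are $w_j\in E_k(1/j)$ which violate this inequality and converge weakly to some $w$. The line meets $\partial B_k$ in two points, and $n\geq2$, so the traces of $w$ vanish almost everywhere. Hence $w|_{B_k}\in H_0^M(B_k)$ and $K_{B_k}w=0$. This contradicts the weak continuity of $\ell_kK_{B_k}$.

\textbf{(3)} Join $B_k$ to $B_{k+1}$ by a thin open cylinder with axis $[x_{k+1},x_k]$ and radius less than $\min(\varepsilon_k,\varepsilon_{k+1})$. The union of all the balls and cylinders is a subdomain $G$. Let $C$ be the norm of $K_G$. We have $K_Gf_k=f_k+w_k$, where $w_k\in H_0^M(G)$ has norm at most $C+1$. The traces of $w_k$ vanish on $\partial B_k\setminus G$, so $w_k/(C+1)\in E_k(\varepsilon_k)$. The restriction of $K_Gf_k$ to $B_k$ lies in $X(B_k)$, hence it equals $K_{B_k}(f_k+w_k)$. By (\ref{small}),
\[
\ell_k(K_{B_k}f_k)=\ell_k(K_Gf_k|_{B_k})-\ell_k(K_{B_k}w_k)\leq2C+1.
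\]
For large $k$ this contradicts (\ref{large}).
\end{proof}

\begin{lemma}
\label{Lsymbol}Let $Q=\sum_{|\alpha|\leq m}c_\alpha(x)\partial^\alpha$ have smooth coefficients and annihilate $X$ near $x_0$. Assume that $q(\xi)=\sum_{|\alpha|=m}c_\alpha(x_0)\xi^\alpha$ is not the zero polynomial.

1. The degree of $q$ in the variable $\xi_1$ is at least $2M$.

2. If $m=2M$, then $q(\xi)\neq0$ for all real $\xi\neq0$.
\end{lemma}

\begin{proof}
\textbf{(1)} Let $x_0=0$ and write $x=(t,y)\in\R\times\R^{n-1}$. Fix a small ball $B\subset\{t>0\}$ with $0\in\partial B$. The elements of $X(B)$ satisfy $Qu=0$ in the sense of distributions. For $f\in C_c^\infty(\R^n)$ put $f_r(x)=r^{M-n/2}f(x/r)$, and define
\[
w_r(x):=r^{n/2-M}(K_Bf_r-f_r)(rx)\qquad\text{for }x\in r^{-1}B,
\]
with $w_r=0$ elsewhere. Then $w_r\in H_0^M(r^{-1}B)$. Since $K_B$ is bounded, $\limsup_{r\to0}\|\nabla^Mw_r\|\leq C\|\nabla^Mf\|$, with $C$ independent of $f$.

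The functions $w_r$ vanish for $t<0$, so integration in $t$ shows that they are bounded in $H^M(\{t<t_0\})$ for each $t_0$. Let $w$ be a weak limit along a sequence $r\to0$, and put $u=f+w$. The balls $r^{-1}B$ exhaust the half-space, and in $r^{-1}B$ the function $f+w_r$ is annihilated by $\sum r^{m-|\alpha|}c_\alpha(rx)\partial^\alpha$. In the limit,
\begin{equation}
q(\partial)u=0\ \text{ for }t>0,\qquad u=f\ \text{ for }t<0,\qquad\|\nabla^Mu\|\leq C\|\nabla^Mf\|.\label{half}
\end{equation}

\textbf{(2)} Take $f=\varphi_j(t)g(y)$, where $0\leq j<M$, $g\not\equiv0$, and $\varphi_j\in C_c^\infty(\R)$ equals $t^j/j!$ near $0$. Apply the Fourier transform in $y$. For almost every $\eta$ we have $\widehat g(\eta)\neq0$, and by (\ref{half}) the function $e_j(t,\eta):=\widehat u(t,\eta)/\widehat g(\eta)$ belongs to $H^M(\R)$ in $t$ and satisfies
\begin{equation}
q(\partial_t,i\eta)e_j=0\ \text{ for }t>0,\qquad\partial_t^ke_j(0,\eta)=\delta_{jk}\ \text{ for }k<M.\label{ode}
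\end{equation}
So this ordinary differential equation has $M$ independent solutions in $L_2(0,\infty)$. For almost every $\eta$ the polynomial $\tau\mapsto q(\tau,\eta)$ is not identically zero, and it must then have at least $M$ roots with $\operatorname{Im}\tau>0$, counted with multiplicity. Its coefficients are real, so it has as many roots with $\operatorname{Im}\tau<0$. This proves item 1.

\textbf{(3)} Let $m=2M$. By item 1 the coefficient of $\tau^{2M}$ in $q$ is a non-zero constant. For almost every $\eta$ the space of solutions in $L_2(0,\infty)$ now has dimension exactly $M$. Hence, for $t>0$, the function $e_j$ is determined by (\ref{ode}) and does not depend on $g$. The estimate in (\ref{half}) gives
\[
\int|\widehat g(\eta)|^2|\eta|^{2M}\|e_j(\cdot,\eta)\|_{L_2(0,\infty)}^2\,d\eta\leq C\int|\widehat g(\eta)|^2(1+|\eta|)^{2M}\,d\eta.
\]
By density and Fatou's lemma this holds for all $g\in H^M(\R^{n-1})$. Therefore $\|e_j(\cdot,\eta)\|_{L_2(0,\infty)}\leq C$ for almost all $|\eta|\geq1$.

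Given $\eta_0$ with $|\eta_0|=2$, let $\eta\to\eta_0$ through such points. The leading coefficient in (\ref{ode}) is constant, so the bound in $L_2(0,1)$ implies a bound for all $2M$ Cauchy data of $e_j$. A subsequence converges to a solution of (\ref{ode}) for $\eta_0$, which lies in $L_2(0,\infty)$ by Fatou's lemma. Thus $q(\cdot,\eta_0)$ has $M$ roots in each open half-plane, and no real root. Item 2 follows by homogeneity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tstructure}]
\textbf{(1)} Call a differential operator \emph{reduced} if it contains only derivatives $\partial^\alpha$ with $\alpha_1<2M$. A reduced operator with smooth coefficients which annihilates $X$ on an open set is zero. Indeed, otherwise Lemma \ref{Lsymbol} gives a contradiction at a point where its principal symbol does not vanish.

Let $J_x'$ be obtained from $J_x$ by deleting the coordinate $\partial_1^{2M}u(x)$, and let $Z$ be the set where $J_x'$ is not full. It is relatively closed. Suppose that it has interior points, and choose among them one where $\dim J_x'$ is maximal. Near this point the spaces $J_x'$ form a smooth proper subbundle. A non-vanishing smooth section of its annihilator is a non-zero reduced operator which annihilates $X$. This is impossible, so $Z$ is nowhere dense.

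\textbf{(2)} For $x\notin Z$, Lemma \ref{Ljets} shows that $J_x$ is the graph of a linear function on $J_x'$. Hence there is a unique operator
\[
P=(-1)^M\partial_1^{2M}+\sum_{|\alpha|\leq2M,\ \alpha_1<2M}c_\alpha(x)\partial^\alpha
\]
which annihilates $X$ in $D\setminus Z$. By Cramer's rule the $c_\alpha$ are smooth. By item 2 of Lemma \ref{Lsymbol} and the connectedness of the unit sphere, $P$ is elliptic.

\textbf{(3)} The inclusion $\subset$ in (\ref{XG}) is clear. Let $Pu=0$ near a point $x\notin Z$, and take $f\in C_c^\infty(\R^n)$ equal to $u$ near $x$. On a small ball $B$ about $x$ the form $a$ is coercive, and $u$ and $K_Bf$ solve the same Dirichlet problem for $P$. So $u|_B=K_Bf\in X(B)$. This proves item 1.

If $Q$ annihilates $X$ on an open subset of $D\setminus Z$, division with respect to $\partial_1$ gives $Q=RP+Q_0$ with $Q_0$ reduced. By (1), $Q_0=0$. This proves item 2.

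\textbf{(4)} For the converse, the theorem of Lax and Malgrange gives (\ref{XG}) for all subdomains of $D$. Existence and uniqueness then follow from disconjugacy and the Fredholm alternative.
\end{proof}

\begin{remark}
1. The set $Z$ cannot be omitted. In $\R^2$ let $X$ consist of the functions $h(|x|^2x)$, where $h$ is a harmonic polynomial. The map $x\mapsto|x|^2x$ is quasiconformal, and $X(G)$ is the space of weak solutions of $\operatorname{div}(A\nabla u)=0$, where $A$ has the eigenvalue $1$ in the radial and $9$ in the angular direction. So $X$ is a Chebyshev space of order $1$. Here $Z=\{0\}$, and the leading coefficients of $P$ have no limit at $0$.

2. The locality of $P$ is not hidden in the definition of $X(G)$. Replace $X(G)$ by the closure of $X$ in $H^M(G)$, and require unique solvability only for balls and for the chains of balls in Lemma \ref{Ljets}. The same proof yields $Z$ and $P$, and shows that $X$ is dense in the solutions of $Pu=0$ on small balls.
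\end{remark}

The theorem makes Harmonic Dimension an intrinsic notion, and it singles out the polyharmonic functions.

\begin{corollary}
1. Let $X_1\subset X_2$ be Chebyshev spaces of orders $M_1,M_2$, with operators $P_1,P_2$. Then $P_2=RP_1$ on a dense open set, so $M_1\leq M_2$. In particular, a Chebyshev space determines its order.

2. For $n\geq3$ the smooth solutions of $\sum_j\partial_j^{2M}u=0$ in $D$ form a Chebyshev space of order $M$ which contains no Chebyshev space of lower order.

3. If a Chebyshev space of order $M$ in $\R^n$ is invariant under translations, rotations and dilations, then $Z=\varnothing$ and $P=(-\Delta)^M$.
\end{corollary}

\begin{proof}
Item 1 follows from item 2 of Theorem \ref{Tstructure}. The operator $(-1)^M\sum\partial_j^{2M}$ has a positive form, so it is disconjugate. Its symbol $\sum\xi_j^{2M}$ is irreducible, because it defines a non-singular complex projective hypersurface of positive dimension. Hence item 2 follows from item 1.

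In item 3 the set $Z$ and the operator $P$ constructed above are translation invariant. So $Z$ is empty and $P$ has constant coefficients. Dilations and rotations transform $P$ into multiples of itself. Therefore its symbol is homogeneous and, as the group of rotations is compact, radial.
\end{proof}

\section{The index of a Dirichlet problem\label{Sindex}}

From now on $n\geq1$, and $P$ is an elliptic operator of order $2M$ in $D$. We fix $G_0$ and $\kappa$ as in (\ref{garding}); all open sets in this section lie in $G_0$.

For a closed subspace $H\subset H_0^M(G_0)$ and a measurable function $V$ with values in $[0,\infty]$ we put
\[
H_V:=\Big\{v\in H:\int Vv^2dx<\infty\Big\},\qquad a_V(u,v):=a(u,v)+\int Vuv\,dx,
\]
where $\infty\cdot0=0$. For $f\in L_2(G_0)$ let $Tf\in H_V$ be the solution of
\[
a_V(Tf,v)+\kappa(Tf,v)=(f,v)\qquad\text{for all }v\in H_V,
\]
given by the Lax-Milgram lemma. The operators $T=T(H,V)$ are uniformly bounded from $L_2$ to $H_0^M(G_0)$, hence compact in $L_2$. We define
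\[
\ind(H,V):=\sgn(I-\kappa T),
\]
and write $T(G,V)$ and $\ind(G,V)$ if $H=H_0^M(G)$.

The kernel of $I-\kappa T$ consists of the $u\in H_V$ with $a_V(u,\cdot)=0$ on $H_V$. The kernel of its adjoint consists of the $v\in H_V$ with $a_V(\cdot,v)=0$. Eigenvalues of $\kappa T$ in $(1,\infty)$ correspond to negative eigenvalues of $a_V$. In particular, \emph{if $V$ is bounded and $\ind(G,V)=-1$, then $P+V$ has a real negative Dirichlet eigenvalue in $G$.}

\begin{lemma}
\label{Lcont}We have $T(G_k,V_k)\to T(G,V)$ in the operator norm in each of the following cases:

1. $G_k=G$, and $V_k$ increases to $V$.

2. $G_k=G$, and the $V_k$ are uniformly bounded and tend to $V$ almost everywhere.

3. $V_k=V$ is bounded, every compact subset of $G$ lies in $G_k$ for large $k$, and either $G_k\subset G$, or $G$ is smooth and $\sup_{x\in G_k}\operatorname{dist}(x,G)\to0$.
\end{lemma}

\begin{proof}
By Rellich's theorem it suffices to check the following: if $f_k\to f$ weakly in $L_2$, and $u_k=T(G_k,V_k)f_k$ tends to $u$ weakly in $H^M$ and almost everywhere, then $u=T(G,V)f$. In cases 2 and 3 we have $u\in H_0^M(G)$, and we pass to the limit with test functions from $C_c^\infty(G)$.

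In case 1 the integrals $\int V_ku_k^2$ are bounded, so $u\in H_V$ by Fatou's lemma. Every $v\in H_V$ lies in all $H_{V_k}$ and vanishes where $V=\infty$. On the set $\{V<\infty\}$ we have $\sqrt{V_k}\,v\to\sqrt V\,v$ strongly and $\sqrt{V_k}\,u_k\to\sqrt V\,u$ weakly in $L_2$. So we may again pass to the limit.
\end{proof}

The next three lemmas lead from a null solution of $P+V$ to a null solution of $P$. First we pass from index $0$ to index $-1$, which is stable under perturbations. No unique continuation is assumed; we obtain a substitute for it by minimizing the support.

\begin{lemma}
\label{Lodd}Let $V:G\to(0,\infty]$ be measurable and $\ind(G,V)=0$. Then there exist a smooth open set $\Omega\Subset G$ and $W\in C_c^\infty(\Omega)$, $W\geq0$, with $\ind(\Omega,W)=-1$.
\end{lemma}

\begin{proof}
\textbf{(1)} For a measurable set $A\subset G$ let $V_A=V$ on $A$ and $V_A=\infty$ elsewhere. Call $A$ \emph{singular} if $\ind(G,V_A)=0$. A norm limit of non-invertible operators is not invertible. So by Lemma \ref{Lcont} a decreasing sequence of singular sets has a singular intersection.

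Put $A_0=G$, and choose a singular set $A_{k+1}\subset A_k$ whose measure is within $2^{-k}$ of the infimum over the singular subsets of $A_k$. Then $A=\bigcap A_k$ is singular, and each of its singular subsets has measure $|A|$.

Let $T=T(G,V_A)$ and $L=I-\kappa T$. The spaces $N=\ker L$ and $N^\ast=\ker L^\ast$ have the same dimension $d\geq1$. If $u\neq0$ belongs to $N$ or to $N^\ast$, then $A'=\{x\in A:u(x)\neq0\}$ is singular, since $H_{V_{A'}}$ is a subspace of $H_{V_A}$ which contains $u$. Hence
\begin{equation}
u\neq0\quad\text{almost everywhere in }A.\label{nonzero}
\end{equation}

\textbf{(2)} Let $\mathbf u=(u_1,\ldots,u_d)$ and $\mathbf v=(v_1,\ldots,v_d)$ be orthonormal bases of $N$ and $N^\ast$, and put $\theta=\min(V,1)>0$. By (\ref{nonzero}), the vectors $\mathbf u(x)$ and $\mathbf v(x)$ avoid any given proper subspace of $\R^d$ for almost all $x\in A$. So we can choose, one after another, Lebesgue points $x_1,\ldots,x_d\in A$ of all the functions $\theta u_iv_j$, such that both $\{\mathbf u(x_k)\}$ and $\{\mathbf v(x_k)\}$ are bases of $\R^d$.

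Let $\chi_k$ be the indicator function of $B(x_k,\rho)$ divided by the volume of this ball. Put
\[
Y_\pm:=\theta\,(\pm\chi_1+\chi_2+\cdots+\chi_d),\qquad E_\pm:=\big[(Y_\pm u_i,v_j)\big]_{i,j=1}^d.
\]
As $\rho\to0$, $\det E_\pm$ tends to $\pm\det[u_i(x_k)]\det[v_j(x_k)]\prod_k\theta(x_k)\neq0$. We fix $\rho$ so that $\det E_+\det E_-<0$.

\textbf{(3)} For small $s>0$ the functions $V_\pm=V_A+sY_\pm$ are non-negative, and $T(G,V_\pm)=(I+sTY_\pm)^{-1}T$. Hence
\[
I-\kappa T(G,V_\pm)=(I+sTY_\pm)^{-1}(L+sTY_\pm),
\]
and $\ind(G,V_\pm)=\sgn(L+sTY_\pm)$. We have $T^\ast v_j=v_j/\kappa$. So, as a map from $N\oplus N^\perp$ to $N^\ast\oplus(N^\ast)^\perp$,
\[
L+sTY_\pm=\begin{pmatrix}s\kappa^{-1}E_\pm^{\top}&O(s)\\O(s)&L_1+O(s)\end{pmatrix},
\]
where $L_1$ is invertible. Multiply the three terms $O(s)$ by a parameter in $[0,1]$. The Schur complement remains $s\kappa^{-1}E_\pm^\top+O(s^2)$, so for small $s$ this is a homotopy through invertible compact perturbations of the identity. The two resulting block diagonal operators differ by a factor which is the identity on $N^\perp$ and has negative determinant on $N$. Thus one of the numbers $\ind(G,V_\pm)$ equals $-1$.

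\textbf{(4)} By the three cases of Lemma \ref{Lcont}, the index remains $-1$ if we truncate this potential at a high level, then approximate it by a non-negative $W\in C_c^\infty(G)$, and finally replace $G$ by a large smooth $\Omega\Subset G$ which contains the support of $W$.
\end{proof}

The second lemma exchanges the potential for holes. It is the only place where the dimension matters.

\begin{lemma}
\label{Lholes}Let $n\geq2M-2$, $W\in C_c^\infty(\Omega)$, $W\geq0$, and $\ind(\Omega,W)=-1$. Then $\ind(\Omega\setminus F,0)=-1$ for some compact set $F\subset\Omega$.
\end{lemma}

\begin{proof}
\textbf{(1)} For $n\geq2M$ we construct in the Appendix compact sets $F_\varepsilon\subset\Omega$ with $T(\Omega\setminus F_\varepsilon,0)\to T(\Omega,W)$ in norm. This settles that case.

\textbf{(2)} Let $2M-2\leq n<2M$. Then $H^M(\R^n)$ is embedded in a H\"older space, and the definition of the index extends to potentials which are finite positive measures. The form $\int Wuv\,dx$ is a norm limit of its Riemann sums. Hence $\ind(H,\mu)=-1$ for $H=H_0^M(\Omega)$ and a finite sum $\mu=\sum t_i\delta_{x_i}$ with $t_i>0$, $x_i\in\Omega$.

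We remove the atoms one at a time. Put $\mu'=\mu-t_1\delta_{x_1}$ and $H'=\{v\in H:v(x_1)=0\}$. If $H'=H$ the first atom has no effect. Otherwise define $e\in H$ by $a_{\mu'}(e,v)+\kappa(e,v)=v(x_1)$ for $v\in H$. By coercivity $g:=e(x_1)>0$. Let $T_0=T(H,\mu')$ and $Rf=(T_0f)(x_1)\,e$. Substitution in the defining equations shows that
\[
T(H,\mu)=T_0-\frac{t_1}{1+t_1g}R,\qquad T(H',\mu')=T_0-\frac1gR.
\]
So $T(H,\mu)$ lies on the segment between $T(H,\mu')$ and $T(H',\mu')$. Put $L=I-\kappa T(H,\mu)$. Since $R$ has rank at most one, $\sgn(L+\sigma R)$ is the sign of the affine function $-1-\sigma\operatorname{tr}(L^{-1}R)$. This function is negative at $\sigma=0$, hence also at one end of the segment. Thus $\ind(H,\mu')=-1$ or $\ind(H',\mu')=-1$.

\textbf{(3)} After finitely many steps we obtain $\ind(H_F,0)=-1$, where $F$ is finite and $H_F=\{v\in H_0^M(\Omega):v=0\text{ on }F\}$. A functional on $H_0^M(\Omega)$ which vanishes on $C_c^\infty(\Omega\setminus F)$ has the form $\sum_{x\in F}p_x(\partial)\delta_x$ with polynomials $p_x$. It belongs to $H^{-M}$ only if $\deg p_x<M-n/2$. As $M-n/2\leq1$, the $p_x$ are constants. By the Hahn-Banach theorem $H_F=H_0^M(\Omega\setminus F)$.
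\end{proof}

The third lemma uses a contraction of the domain, an idea taken from Smale's version of the Morse index theorem \cite{smale}.

\begin{lemma}
\label{Lshrink}If $\ind(G,0)=-1$ for an open set $G$, then $Pu=0$ has a non-zero solution in $H_0^M(G')$ for some smooth subdomain $G'$ of $G$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lcont}, $\ind(\Omega,0)=-1$ for a smooth open set $\Omega\Subset G$. Let $\Delta\tau=-1$ in $\Omega$ and $\tau=0$ on $\partial\Omega$. The field $\nabla\tau$ points strictly inwards on $\partial\Omega$ and has divergence $-1$. Its flow carries $\Omega$ to smooth open sets $\Omega_s\subset\Omega$ with $|\Omega_s|=e^{-s}|\Omega|$, $s\geq0$. For large $s$ the form $a$ is coercive on $H_0^M(\Omega_s)$, so $\ind(\Omega_s,0)=1$. By Lemma \ref{Lcont}, $T(\Omega_s,0)$ is continuous in $s$. Hence $\ind(\Omega_s,0)=0$ for some $s$. We take for $G'$ a component of $\Omega_s$ on which the corresponding solution is not identically zero.
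\end{proof}

\section{Theorems of Sturm and Rolle type\label{Ssturm}}

\begin{theorem}
\label{Tsturm}Let $n\geq2M-2$, and let $P$ be an elliptic operator of order $2M$ in $D$. Let $G$ be a subdomain, and let $V>0$ be bounded and measurable in $G$. If
\[
Pu+Vu=0,\qquad u\in H_0^M(G),
\]
has a non-zero solution, then there is a smooth subdomain $G'$ of $G$ for which
\[
Pw=0,\qquad w\in H_0^M(G'),
\]
has a non-zero solution.
\end{theorem}

\begin{proof}
The hypothesis says that $\ind(G,V)=0$. We apply Lemmas \ref{Lodd}, \ref{Lholes} and \ref{Lshrink} in turn.
\end{proof}

We now define
\[
\Lambda(P,D):=\inf_{G,u}\ \sup_{x\in G,\ u(x)\neq0}\frac{Pu(x)}{u(x)}\in[-\infty,\infty].
\]
Here $G$ runs over the smooth subdomains of $D$, and $u$ over the non-zero functions in $C^\infty(\overline G)\cap H_0^M(G)$. For a self-adjoint operator, comparison with the Rayleigh quotient shows that $\Lambda$ is the bottom of the Dirichlet spectrum. In general $\Lambda$ plays the role which the principal eigenvalue of \cite{bnv} has for operators of second order.

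\begin{theorem}
\label{Trolle}Let $P$ be an elliptic operator of order $2M$ in $D$, and let $\lambda\in\R$.

1. If $\lambda<\Lambda(P,D)$, then $P-\lambda$ is disconjugate in $D$.

2. Let $n\geq2M-2$. Assume that $Pw=\lambda w$ has no non-zero solution with zero Dirichlet data in any smooth subdomain. Then for every smooth subdomain $G$ and every non-zero $u\in C^\infty(\overline G)\cap H_0^M(G)$ there is a point $x\in G$ with
\[
u(x)\neq0\qquad\text{and}\qquad Pu(x)/u(x)\geq\lambda.
\]
In particular, $P-\lambda$ is not disconjugate for any $\lambda>\Lambda(P,D)$.
\end{theorem}

\begin{proof}
\textbf{(1)} Suppose that $P-\lambda$ has a null solution in $H_0^M(G)$, and let $\lambda'>\lambda$. Apply Lemma \ref{Lodd} to the operator $P-\lambda'$ and the potential $V=\lambda'-\lambda$. We find that $P-\lambda'+W$, with a smooth $W\geq0$, has a real eigenvalue $\mu<0$ in a smooth open set. The eigenfunction $u$ is smooth up to the boundary, and
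\[
Pu/u=\lambda'-W+\mu\leq\lambda'+\mu\qquad\text{where }u\neq0.
\]
Passing to a component we get $\Lambda<\lambda'$. Hence $\Lambda\leq\lambda$.

\textbf{(2)} We may assume that $\lambda=0$. Suppose that $Pu/u<0$ wherever $u\neq0$. Put $V=-Pu/u$ at these points, and $V=\infty$ at the zeros of $u$. Then $\int Vu^2=-(Pu,u)<\infty$, so $u\in H_V$ for $H=H_0^M(G)$. Every $v\in H_V$ vanishes almost everywhere on $\{u=0\}$. Therefore
\[
a(u,v)=(Pu,v)=-\int Vuv\,dx,
\]
i.e. $\ind(G,V)=0$. Lemmas \ref{Lodd}, \ref{Lholes} and \ref{Lshrink} give a null solution of $P$ in a smooth subdomain, contrary to the assumption.
\end{proof}

Together with Theorem \ref{Tstructure} this gives a multidimensional counterpart of P\'olya's theorem.

\begin{corollary}
Let $n\geq\max(2,2M-2)$. The operator $P$ of a Chebyshev space of order $M$ satisfies $\Lambda(P,D')\geq0$ on every component $D'$ of $D\setminus Z$. Conversely, if $P$ is elliptic of order $2M$, $\Lambda(P,D)>0$, and $P^\ast$ has the unique continuation property, then the smooth solutions of $Pu=0$ in $D$ form a Chebyshev space of order $M$.
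\end{corollary}

\section{The condition $n\geq2M-2$ is sharp\label{Ssharp}}

\begin{theorem}
\label{Tsharp}Let $1\leq n<2M-2$, and let $B$ be the unit ball. There exist an elliptic operator $P$ in $\R^n$, which differs from $(-\Delta)^M$ by terms of order at most two, and a smooth function $V>0$, such that:

1. $Pu=0$ has no non-zero solution in $H_0^M(G)$ for any open set $G\subset B$;

2. $Pu+Vu=0$ has a non-zero solution in $H_0^M(B)$, and $\Lambda(P,B)<0$.
\end{theorem}

\begin{proof}
\textbf{(1)} We give $H=H_0^M(B)$ the scalar product $\langle u,v\rangle=((-\Delta)^Mu,v)$ and the corresponding norm $|\cdot|_H$. Since $M-n/2>1$, the space $H$ is embedded in $C^{1,1/2}(\R^n)$. Choose $c_0,c_1>0$ so that the functionals
\[
\ell_0(u)=c_0u(0),\qquad\ell_1(u)=c_1\partial_1u(0)
\]
have norm $1$. Their Riesz representatives $e_0$ and $e_1$ are respectively even and odd in $x_1$, hence orthonormal. For $\eta\geq0$ put
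\[
a^\eta(u,v):=\langle u,v\rangle-(1+\eta)\ell_1(u)\ell_1(v)+\ell_1(u)\ell_0(v)-\ell_0(u)\ell_1(v).
\]

We claim that there is $c>0$ such that, for all open $G\subset B$ and all $u\in H_0^M(G)$,
\begin{equation}
\sup\{a^0(u,v):v\in H_0^M(G),\ |v|_H\leq1\}\geq c\,|u|_H.\label{infsup}
\end{equation}
Otherwise there are $G_k$ and unit vectors $u_k\in H_0^M(G_k)$ for which the left-hand side tends to $0$. Then $a^0(u_k,u_k)=1-\ell_1(u_k)^2\to0$. After changes of sign, $u_k\to e_1$ in $H$, and so in $C^1$. Hence, for large $k$, $\partial_1u_k$ has no zeros in a fixed ball $B'$ about $0$. But $\nabla u_k=0$ at every point outside $G_k$, so $B'\subset G_k$. For a fixed $v\in C_c^\infty(B')$ with $v(0)>0$ we have $a^0(u_k,v)\to a^0(e_1,v)=\ell_0(v)>0$. This contradiction proves (\ref{infsup}).

\textbf{(2)} Fix $0<\eta<c/2$ and $t>1/\eta$. The form $a^\eta(u,v)+t\ell_0(u)\ell_0(v)$ is represented in $H$ by an operator which is the identity on the orthogonal complement of $e_0,e_1$. On their span its determinant is $1-\eta(1+t)<0$. So its Leray-Schauder index is $-1$.

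Each product $\ell_i(u)\ell_j(v)$ is the value at $0$ of a H\"older function. We replace this value by the integral against a smooth function $\rho\geq0$ with $\int\rho=1$. We obtain the forms of the operator and the potential
\begin{align*}
Pu&=(-\Delta)^Mu+(1+\eta)c_1^2\,\partial_1(\rho\,\partial_1u)+c_0c_1\big(\rho\,\partial_1u+\partial_1(\rho u)\big),\\
V_0&=tc_0^2\rho.
\end{align*}
As the support of $\rho$ shrinks to $0$, the change in the forms tends to zero in norm. So for a suitable $\rho$ the form of $P$ is at distance less than $c$ from $a^0$, and the operator in $H$ which represents $P+V_0$ still has index $-1$. The first fact and (\ref{infsup}) give item 1.

\textbf{(3)} Since $M\geq2$, the operators in $H$ which represent $P+V_0+s$, $s\geq0$, are compact perturbations of the identity. For large $s$ they are coercive and have index $1$. Hence one of them, with $s>0$, is not invertible, and we take $V=V_0+s$. Lemma \ref{Lodd} and step (1) of the proof of Theorem \ref{Trolle} now give $\Lambda(P,B)<0$.
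\end{proof}

\section{Appendix, proof of Lemma \ref{Lholes} for $n\geq2M$\label{Sappendix}}

It is a classical phenomenon that many small holes act as a potential \cite{marchenko}, \cite{cioranescu}. We need to produce a prescribed potential for a non-symmetric operator of any order, so we include a proof. It follows the method of test functions of Cioranescu and Murat.

\medskip

\begin{proof}
\textbf{(1)} For small $\varepsilon$ let $x_i$ run over the points of $\varepsilon\mathbb Z^n$ with $W(x_i)>0$. There are $O(\varepsilon^{-n})$ of them, and the balls $B_i=B(x_i,\varepsilon/2)\subset\Omega$ are disjoint. Put
\[
b_i(u,v):=\sum_{|\alpha|=|\beta|=M}a_{\alpha\beta}(x_i)\int_{B_i}\partial^\alpha u\,\partial^\beta v\,dx.
\]
This is a scalar product on $H_0^M(B_i)$, uniformly equivalent to $(\nabla^Mu,\nabla^Mv)$. Since $n\geq2M$, no non-zero element of $H^{-M}$ is supported at a point. Hence $C_c^\infty(B_i\setminus\{x_i\})$ is dense in $H_0^M(B_i)$.

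Consider the minimum of $b_i(z,z)$ over all $z\in H_0^M(B_i)$ with $z=1$ on $B(x_i,r)$. It is continuous in $r$, as one sees by radial changes of variables. It tends to $0$ as $r\to0$, by the density just mentioned. It tends to $\infty$ as $r\to\varepsilon/2$, since $1\notin H_0^M(B_i)$. So we may choose $r=r_i$ such that the minimizer $z_i$ satisfies
\begin{equation}
b_i(z_i,z_i)=W(x_i)\varepsilon^n.\label{cap}
\end{equation}
Let $F_i=\overline{B(x_i,r_i)}$ and $F_\varepsilon=\bigcup F_i$. By minimality,
\begin{equation}
b_i(\psi,z_i)=0\qquad\text{if }\psi\in H_0^M(B_i)\text{ vanishes on }F_i.\label{euler}
\end{equation}

\textbf{(2)} Put $R_i=B_i\setminus B(x_i,\varepsilon/4)$. We claim that, as $\varepsilon\to0$,
\[
\max_i\frac{r_i}{\varepsilon}\to0,\qquad\omega_\varepsilon:=\max_i\frac{\|\nabla^Mz_i\|_{L_2(R_i)}}{\|\nabla^Mz_i\|}\to0.
\]
Rescale $B_i$ to the unit ball. By (\ref{cap}) the rescaled minimizer has squared $H^M$ norm $O(\varepsilon^{2M})$. It equals $1$ on the rescaled hole, which proves the first claim.

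For the second claim take any sequence $\varepsilon_k\to0$ and any indices $i_k$. Let $\zeta_k$ be the rescaled minimizers, normalized by $\|\nabla^M\zeta_k\|=1$, and let $b^k$ be the rescaled forms. Along a subsequence the forms converge, and $\zeta_k$ converges weakly. By (\ref{euler}) the limit is orthogonal, in the limiting scalar product, to the test functions which vanish near $0$. These are dense, so the limit is $0$, and $\zeta_k\to0$ in $H^{M-1}$. Let $\vartheta$ be smooth, equal to $0$ near the origin and to $1$ for $|x|\geq1/2$. By Leibniz' formula and (\ref{euler}),
\[
b^k(\vartheta\zeta_k,\vartheta\zeta_k)=b^k(\vartheta^2\zeta_k,\zeta_k)+o(1)=o(1).
\]
This proves the second claim.

\textbf{(3)} Let $v\in H^M(B_i)$ vanish on $F_i$, and let $\overline v_i$ be its mean over $B_i$. We show that
\begin{equation}
|b_i(v,z_i)+W(x_i)\varepsilon^n\overline v_i|\leq C(\omega_\varepsilon+\varepsilon)\varepsilon^{n/2}\|v\|_{H^M(B_i)}.\label{cell}
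\end{equation}
Let $p$ be the polynomial of degree less than $M$ for which all $\partial^\gamma(v-p)$, $|\gamma|<M$, have mean zero in $B_i$. Its Taylor coefficients at $x_i$ are bounded by $C\varepsilon^{-n/2}\|v\|_{H^M(B_i)}$, and its mean is $\overline v_i$. Hence
\begin{equation}
|p(x_i)-\overline v_i|\leq C\varepsilon^{1-n/2}\|v\|_{H^M(B_i)}.\label{mean}
\end{equation}
Let $\chi\in C_c^\infty(B_i)$ be a cut-off function at scale $\varepsilon$ which equals $1$ on $B(x_i,\varepsilon/4)\supset F_i$. We apply (\ref{euler}) to $\psi=\chi(v-p)+pz_i$. Using $b_i(p,z_i)=0$ and (\ref{cap}) we get
\[
b_i(v,z_i)+W(x_i)\varepsilon^np(x_i)=b_i\big((1-\chi)(v-p),z_i\big)-b_i\big((p-p(x_i))z_i,z_i\big).
\]

The first term on the right is an integral over $R_i$. By Poincar\'e's inequality it is at most $C\omega_\varepsilon\varepsilon^{n/2}\|\nabla^Mv\|_{L_2(B_i)}$ in absolute value. For $|\gamma|\geq1$ Friedrichs' inequality in $B_i$ gives
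\[
\|\nabla^M((x-x_i)^\gamma z_i)\|\leq C\varepsilon\|\nabla^Mz_i\|.
\]
So the second term is at most $C\varepsilon^{1+n/2}\|v\|_{H^M(B_i)}$. Together with (\ref{mean}) this proves (\ref{cell}).

\textbf{(4)} Let $f_\varepsilon\to f$ weakly in $L_2$, and let $u_\varepsilon=T(\Omega\setminus F_\varepsilon,0)f_\varepsilon$ tend to $u$ weakly in $H_0^M(\Omega)$, along a sequence $\varepsilon\to0$. As in Lemma \ref{Lcont}, it suffices to prove that $u=T(\Omega,W)f$.

Put $z=\sum z_i$. By (\ref{cap}) and Friedrichs' inequality, $z$ is bounded in $H^M$ and is $O(\varepsilon)$ in $H^{M-1}$. Write $b=a+\kappa(\cdot,\cdot)$. For $\varphi\in C_c^\infty(\Omega)$ we have $\varphi(1-z)\in H_0^M(\Omega\setminus F_\varepsilon)$, so
\begin{equation}
b(u_\varepsilon,\varphi)-b(u_\varepsilon,\varphi z)=(f_\varepsilon,\varphi(1-z)).\label{test}
\end{equation}
The derivatives of $u_\varepsilon$ of order less than $M$ converge strongly in $L_2$, and $\nabla^Mz\to0$ weakly. So Leibniz' formula, the freezing of the coefficients, and then (\ref{cell}) with the Cauchy-Schwarz inequality give
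\[
b(u_\varepsilon,\varphi z)=\sum_ib_i(\varphi u_\varepsilon,z_i)+o(1)=-\sum_iW(x_i)\varepsilon^n\,\overline{(\varphi u_\varepsilon)}_i+o(1).
\]
The functionals $v\mapsto\sum W(x_i)\varepsilon^n\overline v_i$ are uniformly bounded on $L_2$, and on continuous functions they converge to $\int Wv\,dx$. Since $\varphi u_\varepsilon\to\varphi u$ in $L_2$, equation (\ref{test}) becomes in the limit
\[
b(u,\varphi)+\int Wu\varphi\,dx=(f,\varphi).
\]
Thus $u=T(\Omega,W)f$.
\end{proof}

\section{Conclusion and open problems}

The elliptic equations in the hierarchy of \cite{k2011} are a consequence of the interpolation property which motivated them. For $n\geq2M-2$ this property also implies theorems of Sturm and Rolle type, without positivity or self-adjointness. The following questions remain open here.

\begin{enumerate}
\item Theorem \ref{Trolle} makes no assertion about $\lambda=\Lambda(P,D)$. When is $P-\Lambda$ disconjugate?

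\item For $n<2M-2$ the condition $\Lambda>0$ is sufficient for disconjugacy, but even $\Lambda\geq0$ is not necessary. Is there a pointwise criterion in these dimensions?

\item The proof of Lemma \ref{Ljets} uses one kind of irregular domain, an infinite chain of balls. Does Theorem \ref{Tstructure} hold if unique solvability is known only on smooth subdomains?

\item Can the exceptional set $Z$ have positive measure?
\end{enumerate}

\end{document}
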